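\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\def\1{{\mathbf 1}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\e{\epsilon}
\def\Cc{{\mathcal C}}
\def\Ec{{\mathcal E}}
\def\Fc{{\mathcal F}}
\def\Ic{{\mathcal I}}
\def\Pc{{\mathcal P}}
\def\Tc{{\mathcal T}}
\def\Uc{{\mathcal U}}
\def\Zs{{\mathsf Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ri}{ri}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title{Sharp regret bounds under two-sided partial monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

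\begin{document}

\begin{abstract}
We consider a prediction game with $K$ actions in which both players may be partially informed. The forecaster sees his own reward and a report on each action, for instance on the adversary's mixed strategy. The adversary sees at least as much. For every finite reporting mechanism we find the long-horizon minimax regret, with its sharp constant as $K\to\infty$. In the game of Bayraktar, Ekren and Zhang, showing the realized rewards to the adversary raises the regret from $\sqrt{T\log K/2}$ to $\sqrt{T\log K}$. We also compute the crossover from that game to the bandit problem as disclosures of the mixed strategy become rare.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a repeated zero-sum game. In each of $T$ rounds a forecaster picks one of $K$ actions, and an adversary decides which actions are rewarded. The forecaster pays his regret, the expected gap between the total reward of the best action in hindsight and his own. If he sees all the rewards, the minimax regret behaves like $\sqrt{T\log K/2}$ for large $T$ and $K$ \cite{CL}. If he sees only his own reward, its order is at least $\sqrt{KT}$ and at most $\sqrt{KT\log K}$ \cite{ACFS,AB}.

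For fixed $K$, the full information game has a scaling limit that solves a parabolic equation \cite{DK}. This equation has now been solved for up to five actions; see \cite{CD} and its references. Bayraktar, Ekren and Zhang \cite{BEZ} carried the approach over to partial monitoring. In their game both players see the reward of the chosen action, and the adversary's mixed strategy is disclosed after each round. They formally derived an equation on the Wasserstein space and proved that the regret lies asymptotically between $(0.065\sqrt{\log K}-0.35)\sqrt T$ and $\sqrt{2T\log K}$. A comparison principle for equations of this type followed in \cite{BEZ2}.

Two assumptions make the common belief a state variable in \cite{BEZ}: the disclosure is exact, and the adversary knows no more than the forecaster. Removing the first is posed as an open question in \cite[Remark 2.1]{BEZ}. The second fails as soon as the adversary can see the rewards that its mixed strategy has produced.

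Our main contribution is to remove both assumptions and determine the regret exactly when there are many actions. We replace the disclosure by an arbitrary finite mechanism, which sends the forecaster a report on each action and shows the adversary something finer. Theorem \ref{thm:fixed} shows that there are two cases. If the reports do not identify the mean reward, the regret is asymptotic to $\sqrt{2\kappa KT\log K}$ for an explicit $\kappa$. If they do, it is asymptotic to
\begin{equation}\label{eq:intro}
\sigma\sqrt{2T\log K},\qquad \sigma^2=\max\min\big\{(\sigma_1+\sigma_2)^2+\sigma_3^2\big\}.
\end{equation}
The maximum is over the laws available to the adversary and the minimum is over unbiased estimators. Here $\sigma_1$ is the standard deviation of the forecaster's estimate of a reward, $\sigma_2$ is that of the difference between the two players' estimates, and $\sigma_3$ is that of the noise nobody sees. The first two add as standard deviations, not as variances.

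For example, suppose that the success probabilities are disclosed and that the adversary sees each unplayed reward with probability $\alpha$. Then \eqref{eq:intro} equals
\[
\sqrt{(1+\sqrt\alpha)\,T\log K/2}.
\]
For $\alpha=1$ the regret is strictly larger than under full information for every $K\ge2$ (Proposition \ref{prop:gap}).

The passage between the two cases is described by mechanisms that depend on $K$. The regret then involves an integral over all the rates, from $1/K$ to $1$, at which an action can be sampled (Theorem \ref{thm:weak}). If disclosure occurs with a probability $\gamma$ that tends to zero at any speed, the regret is asymptotic to
\[
\Big(\sqrt{\log K}+\sqrt{\log(1+\gamma K)}\Big)\sqrt{\frac{T}{2(\gamma+1/K)}}.
\]
Corollary \ref{cor} combines this with the formula for fixed $\gamma$. It answers the question of \cite{BEZ} for many actions, over the whole range from exact disclosure to the bandit problem.

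The lower bounds in both theorems come from one construction. The adversary secretly favours many actions and gradually abandons them. It uses a likelihood ratio rule under which no action ever becomes likely, in the forecaster's eyes, to be a favoured one. This lets it spend the entropy $\log K$ twice: once on selecting an action that was lucky in private, and once on the evidence that this action leaves in public. The upper bounds are verification arguments for smooth potentials, in the spirit of \cite{BEZ}.

Feedback between experts and bandits has been studied through side observations \cite{MS,CHZ} and noisy observations \cite{KNV,RM}. These works identify the regret up to constant or logarithmic factors. The complexity measures of \cite{LG,FRSS} apply much more widely, but do not give leading constants. We borrow several tools. Our forecasters use the optimistic bias of \cite{ACFS}, separable potentials as in \cite{AB,ZL}, and implicit exploration \cite{Neu}. The duality between estimators and perturbations is familiar from statistics \cite{JN} and from \cite{LG,FRSS}. Changing the measure along one surviving path is a standard device for branching processes \cite{LPP}.

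Our limits are iterated: first $T\to\infty$, then $K\to\infty$. We do not prove that the rescaled value converges for fixed $K$. For general $K$-dependent mechanisms with weak reports, our two bounds agree under either of two regularity conditions, and within a factor $\sqrt2$ otherwise.

The paper is arranged as follows. Section 2 defines the game. Section 3 states the results and proves the duality behind them. Section 4 constructs the strategies of the forecaster, and Section 5 those of the adversary.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$ and $L=\log K$. The set of laws on a finite set $\Zs$ is $\Pc(\Zs)$, and $\ri\Cc$ is the relative interior of a convex set $\Cc$. For $x\in\R^K$ and $\eta>0$, put $M_\eta(x)=\eta^{-1}\log\sum_ie^{\eta x^i}$.

We use Sion's theorem \cite{Sion} in the following form. If a continuous function is concave in a variable that ranges over a compact convex set, and convex in a variable that ranges over a convex set, then $\max\inf=\inf\max$.

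\section{Formulation of the problem}

A \emph{mechanism} consists of a finite set $\Zs$ of states, a compact convex set $\Cc\subset\Pc(\Zs)$, a map $y$ defined on $\Zs$, and a function $g:\Zs\to[0,1]$. We assume that each state is charged by some law in $\Cc$, and that $g$ is neither identically $0$ nor identically $1$. Round $t\in[T]$ is played as follows.
\begin{enumerate}
\item The forecaster draws an action $I_t$ from a law $b_t\in\Pc([K])$ of his choice. Independently, states $(Z^1_t,\dots,Z^K_t)$ are drawn from a law chosen by the adversary, all of whose marginals lie in $\Cc$.
\item Given the states, the rewards $J^i_t\in\{0,1\}$ are drawn independently, with means $g(Z^i_t)$.
\item Both players observe $I_t$ and $J^{I_t}_t$. The forecaster also observes the reports $Y^i_t=y(Z^i_t)$, $i\in[K]$. The adversary also observes the states.
\end{enumerate}
Each player may use all of his past observations and private randomization. Let $G^i_T=\sum_tJ^i_t$ and $G_T=\sum_tJ^{I_t}_t$. The minimax regret and its rescaled limits are
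\[
v_T=\inf_{\text{forecaster}}\ \sup_{\text{adversary}}\E\Big[\max_iG^i_T-G_T\Big],\qquad
\underline v=\liminf_{T\to\infty}\frac{v_T}{\sqrt T},\qquad
\overline v=\limsup_{T\to\infty}\frac{v_T}{\sqrt T}.
\]
We write $v_T\approx c_K\sqrt T$ if both $\underline v/c_K$ and $\overline v/c_K$ tend to $1$ as $K\to\infty$.

\begin{example}[The disclosure game]\label{ex:disc}
Fix $\gamma,\alpha\in[0,1]$ and a finite subset of $[0,1]$ containing $0,\frac12,1$. For each action the adversary picks, possibly at random, a success probability $\mu$ from this set. A coin $\chi$ with mean $\gamma$ decides whether $\mu$ is reported to the forecaster. An independent coin with mean $\alpha$ decides whether the adversary sees the reward. The state records $\mu$, the two coins, and the reward if it is seen. Thus $g$ equals the reward if it is seen, and $\mu$ otherwise.
\end{example}

\begin{rmk}
(i) The case $\gamma=1$, $\alpha=0$ has the information structure of \cite{BEZ}. There the adversary may also choose correlated rewards, which we treat in Example \ref{ex:BEZ}. The case $\gamma=0$ is the bandit problem with a non-oblivious adversary.

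(ii) The lower bounds in our theorems use only product laws for the states. So the theorems also hold if the states must be drawn independently.
\end{rmk}

\subsection{Unbiased estimators}
For $P\in\Cc$, let $\E_P$ refer to a single action with $Z\sim P$, $Y=y(Z)$, and a reward $J$ of conditional mean $g=g(Z)$. Define
\[
\Ec=\big\{(u,w):\ \E_P[u(Y)+w(Y,J)]=\E_PJ\ \text{ for all }P\in\Cc\big\},\qquad
\Uc=\{u:(u,0)\in\Ec\}.
\]
Functions are considered only at values of $(Y,J)$ that can occur. By linear algebra, $\Uc\ne\emptyset$ exactly when the law of $Y$ determines $\E_PJ$. In that case put
\begin{equation}\label{eq:sigma}
\sigma^2=\max_{P\in\Cc}\ \inf_{u\in\Uc}\Big\{\Big(\sqrt{\Var_Pu}+\sqrt{\E_P(g-u)^2}\Big)^2+\E_P\,g(1-g)\Big\}.
\end{equation}
The triangle inequality gives $\sigma^2\ge\max_P\Var_PJ>0$. For every mechanism and $\e\in(0,1]$, put
\begin{equation}\label{eq:S}
\kappa=\min_{(u,w)\in\Ec}\max_{P\in\Cc}\E_Pw^2,\qquad
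S(\e)=\min_{(u,w)\in\Ec}\max_{P\in\Cc}\E_P\Big[u^2+\frac{w^2}{\e}\Big].
\end{equation}
The number $S(\e)$ measures how well one can estimate the reward of an action that is played with probability $\e$.

Since $(\max_P\E_P(\cdot)^2)^{1/2}$ is a norm, the minima in \eqref{eq:S} are attained, and $\kappa>0$ if $\Uc=\emptyset$. The definition and the choice $(u,w)=(\frac12,J-\frac12)$ show that
\begin{equation}\label{eq:mono}
S(\e)\text{ is nonincreasing},\qquad \e S(\e)\text{ is nondecreasing},\qquad \e S(\e)\le\tfrac12 .
\end{equation}
Hence $S$ is continuous, and its minimizers are uniformly bounded while $\e$ stays away from $0$.

\section{Asymptotics of the rescaled value function}

\begin{thm}\label{thm:fixed}
Fix a mechanism.
\begin{enumerate}
\item[(i)] If $\Uc\neq\emptyset$, then $v_T\approx\sigma\sqrt{2T\log K}$.
\item[(ii)] If $\Uc=\emptyset$, then $v_T\approx\sqrt{2\kappa KT\log K}$.
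\end{enumerate}
\end{thm}

Now let the mechanism depend on $K$, and write $S_*=S(1/K)$. We assume that the reports are weak, in the sense that as $K\to\infty$,
\begin{equation}\label{eq:profile}
S_*\to\infty,\qquad\text{and}\qquad S(K^{x-1})/S_*\to\varphi(x)\quad\text{for all }x\in(0,1].
\end{equation}
By Helly's theorem the second condition can always be arranged along a subsequence. The function $\varphi$ is nonincreasing, with values in $[0,1]$. Define
\[
\Lambda(\varphi)=\inf_{\lambda>1}\int_0^1\frac{\lambda^2}{\lambda-\varphi(x)}\,dx\in[1,4],\qquad
c_K=\sqrt{2\Lambda(\varphi)\,S_*\log K}.
\]

\begin{thm}\label{thm:weak}
If \eqref{eq:profile} holds along a sequence of values of $K$, then along that sequence
\[
(1-o(1))\,c_K\le\underline v\le\overline v\le(\sqrt2+o(1))\,c_K .
\]
Moreover, $v_T\approx c_K\sqrt T$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $S(c/K)/S_*\to1$ for every $c\in(0,1)$;
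\item[(b)] $\varphi=0$, and $\sum_ib(i)S(b(i))\le(1+o(1))S_*$ uniformly in $b\in\ri\Pc([K])$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:fixed}(ii) is a special case. For a fixed mechanism we have $\kappa\le\e S(\e)\le\kappa+C\e$. So if $\kappa>0$, then $S_*\sim\kappa K$, condition (b) holds, and $\Lambda(0)=1$. Theorems \ref{thm:fixed}(i) and \ref{thm:weak} are proved in Sections 4 and 5.

\begin{corollary}\label{cor}
Consider the disclosure game.
\begin{enumerate}
\item[(i)] For fixed $\gamma>0$ and $\alpha$, we have $v_T\approx\sqrt{C(\gamma,\alpha)\,T\log K/2}$, where
\[
C(\gamma,\alpha)=\max_{x\in[0,1]}\Big\{1+\frac{2(1-\gamma)}\gamma x+\frac2\gamma\sqrt{(1-\gamma)x^2+\alpha\gamma x(1-x)}\Big\}.
\]
In particular $C(1,\alpha)=1+\sqrt\alpha$. If $\gamma\le\frac34$ or $\alpha=0$, then $C(\gamma,\alpha)=(1+\sqrt{1-\gamma})^2/\gamma$.
\item[(ii)] If $\gamma=\gamma_K\geq 0$ tends to zero, then for any $\alpha=\alpha_K$,
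\[
v_T\approx\Big(\sqrt{\log K}+\sqrt{\log(1+\gamma K)}\Big)\sqrt{\frac{T}{2(\gamma+1/K)}} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The elements of $\Uc$ are $u=c+\chi(\mu-c)/\gamma$ with $c\in\R$. Let $\Delta=(\gamma^{-1}-1)\E_P(\mu-c)^2$. Then
\[
\Var_Pu=\Var_P\mu+\Delta,\quad \E_P(g-u)^2=\alpha\E_P\mu(1-\mu)+\Delta,\quad \E_Pg(1-g)=(1-\alpha)\E_P\mu(1-\mu).
\]
Put $x=\E_P(2\mu-1)^2$ and $c=\frac12$. These three numbers are then at most
\[
\frac{x}{4\gamma},\qquad\frac{\alpha(1-x)+(\gamma^{-1}-1)x}{4},\qquad\frac{(1-\alpha)(1-x)}{4}.
\]
For symmetric laws on $\{0,\frac12,1\}$, equality holds, $c=\frac12$ is optimal, and every $x\in[0,1]$ occurs. Hence $4\sigma^2=C(\gamma,\alpha)$. The function being maximized is concave. For $\gamma=1$ it is largest at $x=\frac12$. For $\gamma<1$ its derivative at $x=1$ is nonnegative exactly when $\alpha\le2(1-\gamma)/(1-\sqrt{1-\gamma})$, which holds if $\gamma\le\frac34$ or $\alpha=0$.

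(ii) We claim that
\[
\frac1{4(\gamma+\e)}\le S(\e)\le\frac1{4(\gamma+\e)}+1 .
\]
For the upper bound take $u=\frac12+\chi(\mu-\frac12)/(\gamma+\e)$ and $w=\e(J-\frac12)/(\gamma+\e)$. For the lower bound let $\mu$ be uniform on $\{0,1\}$. Every $(u,w)\in\Ec$ then satisfies
\[
\tfrac12=\E_P[(2\mu-1)(u+w)]\le\sqrt{\gamma\,\E_Pu^2}+\sqrt{\E_Pw^2}\le\sqrt{(\gamma+\e)\,\E_P[u^2+w^2/\e]} .
\]
It suffices to consider subsequences along which \eqref{eq:profile} holds, $\log(1+\gamma K)/L\to\beta$, and $\gamma K$ either tends to infinity or stays bounded. Then $\varphi=\1_{(0,\beta)}$ almost everywhere, so
\[
\Lambda(\varphi)=\inf_{\lambda>1}\Big\{\lambda+\frac{\beta\lambda}{\lambda-1}\Big\}=(1+\sqrt\beta)^2 .
\]
If $\gamma K\to\infty$, then (a) holds. Otherwise (b) holds, by concavity of $\e\mapsto\e/(\gamma+\e)$.
\end{proof}

\subsection{Estimators and perturbations}
Every $P\in\ri\Cc$ has full support. Let $\Tc_P$ be the linear space of functions $h$ on $\Zs$ such that $(1+sh)P\in\Cc$ for all small $|s|$. Its elements are centered, and $(u,w)\in\Ec$ if and only if $u+w-J$ is orthogonal to $\Tc_P\oplus\R$ under $\E_P$.

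A \emph{perturbation} is a triple $(P,h,k)$, where $P\in\ri\Cc$, $h\in\Tc_P$, and $k=k(Z,J)$ satisfies $\E_Pk=0$. Once $P$ is given, $\|\cdot\|$ is the $L^2$ norm under $\E_P$, and $\Pi_Y,\Pi_Z,\Pi_{YJ}$ are the conditional expectations given $Y$, $Z$ and $(Y,J)$.

\begin{lemma}\label{lem:dual1}
Suppose that $\Uc\ne\emptyset$, and let $0<\delta<\sigma$.
\begin{enumerate}
\item[(i)] There are $u\in\Uc$, $\vartheta\in(0,1)$ and $r=r(Y)$ such that for all $P\in\Cc$,
\begin{equation}\label{eq:super}
\E_P\Big[\frac{(g-u)^2}{1-\vartheta}+g(1-g)\Big]\le\E_Pr,\qquad \frac{\Var_Pu}{\vartheta}+\E_Pr\le(\sigma+\delta)^2 .
\end{equation}
\item[(ii)] There are a perturbation $(P,h,k)$ and $\beta\in[0,1]$ such that
\[
\|\Pi_Yk\|^2\le\beta,\qquad\|\Pi_Zk-h\|^2\le\beta,\qquad\|k-\Pi_Zk\|^2\le1-\beta,\qquad\E_P[kJ]\ge\sigma-\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=(g-u)^2/(1-\vartheta)+g(1-g)$ and $\Psi(P;u,\vartheta)=\Var_Pu/\vartheta+\E_P\zeta$. The infimum of $\Psi$ over $\vartheta$ is the expression in braces in \eqref{eq:sigma}. Moreover, $\Psi$ is concave in $P$ and convex in $(u,\vartheta)$.

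(i) By Sion's theorem we can fix $(u,\vartheta)$ with $\max_P\Psi<(\sigma+\delta)^2$. A second application gives
\[
\inf_r\max_{P,P'\in\Cc}\Big\{\frac{\Var_Pu}\vartheta+\E_Pr+\E_{P'}[\zeta-r]\Big\}=\max_{P'\in\Cc}\Psi(P';u,\vartheta).
\]
Indeed, after the exchange the infimum over $r$ is $-\infty$ unless $Y$ has the same law under $P$ and $P'$, and then $\Var_Pu=\Var_{P'}u$. Take a nearly optimal $r$, and add a constant to it so that $\max_{P'}\E_{P'}[\zeta-r]=0$.

(ii) The function $P\mapsto\inf_{u,\vartheta}\Psi$ is concave and nonnegative, so its supremum over $\ri\Cc$ is $\sigma^2$. Choose $P\in\ri\Cc$ with $a^2+V\ge(\sigma-\delta)^2$, where
\[
a=\inf_{u\in\Uc}\big(\|u-\E_Pu\|+\|g-u\|\big),\qquad V=\E_Pg(1-g).
\]
Let $H$ be the space of centered functions of $Z$, and let $\Pi^\perp$ project $H$ onto the orthogonal complement of $\Tc_P$. For $u\in\Uc$ and $k'\in H$,
\[
\E_P[k'g]=\E_P[u\,\Pi_Yk']+\E_P[(g-u)\,\Pi^\perp k'] .
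\]
So $\E_P[k'g]$ is a linear functional of the pair $(\Pi_Yk',\Pi^\perp k')$. Give $\Pi_YH\times\Pi^\perp H$ the maximum of the two norms, and let $a'$ be the norm of this functional. By the Hahn--Banach theorem it is represented by a pair $(u_0,u_1)\in\Pi_YH\times\Pi^\perp H$ with $\|u_0\|+\|u_1\|=a'$. Then $g-\E_Pg=u_0+u_1$. Hence $u_0+\E_Pg\in\Uc$ and $a\le a'$.

We therefore find $k'\in H$ and $h'\in\Tc_P$ with $\|\Pi_Yk'\|\le1$, $\|k'-h'\|\le1$ and $\E_P[k'g]\ge a$. Take
\[
k=\frac{ak'+J-g}{\sqrt{a^2+V}},\qquad h=\frac{ah'}{\sqrt{a^2+V}},\qquad\beta=\frac{a^2}{a^2+V}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual2}
For every mechanism and $\e\in(0,1]$ there are $P\in\ri\Cc$ and $h\in\Tc_P$ such that
\[
\|\Pi_Yh\|^2+\e\|\Pi_{YJ}h\|^2\le1,\qquad\E_P[hJ]\ge\sqrt{S(\e)}-2 .
\]
\end{lemma}

\begin{proof}
Let $S_P=\min_{\Ec}\E_P[u^2+w^2/\e]$. By Sion's theorem and concavity, $S_P\ge S(\e)-1$ for some $P\in\ri\Cc$. By the Lagrange multiplier rule, the minimizer has the form $u=c+\Pi_Yh$, $w=\e(c+\Pi_{YJ}h)$ with $c\in\R$ and $h\in\Tc_P$. Testing the constraint against $1$ and $h$ gives $(1+\e)c=\E_PJ$ and
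\[
\E_P[hJ]=\|\Pi_Yh\|^2+\e\|\Pi_{YJ}h\|^2=S_P-(1+\e)c^2\ge S(\e)-2 .
\]
If $S(\e)>2$, normalize $h$. Otherwise take $h=0$.
\end{proof}

\section{Upper bound by smooth potentials}

In the proofs of the two propositions below, $K$ is fixed, and the error terms refer to $T\to\infty$, uniformly in the adversary's strategy. We write $\E_t$ for expectation given the entire history before round $t$, including unobserved variables. Under $\E_t$ each $Z^i_t$ has a law in $\Cc$, and $I_t$ is independent of the current states and rewards.

\begin{proposition}\label{prop:up1}
If $\Uc\ne\emptyset$, then $\overline v\le\sigma\sqrt{2\log K}+1$ for every $K\geq 2$.
\end{proposition}

\begin{proof}
Take $u,\vartheta,r$ from Lemma \ref{lem:dual1}(i), and set
\[
s=\sigma+\delta,\qquad\eta=\frac1s\sqrt{\frac{2L}T},\qquad\eta_1=\frac\eta\vartheta,\qquad\eta_2=\frac\eta{1-\vartheta},\qquad f=u+\frac\eta2r .
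\]
The forecaster keeps the scores $F^i_t=\sum_{n\le t}f(Y^i_n)$ and plays $b_t=\nabla M_{\eta_1}(F_{t-1})$.

We first integrate out the rewards that nobody sees. Let $\widehat G^i$ be obtained from $G^i_T$ by replacing each played reward with a conditionally independent, unobserved copy. Each $G^i_T-\widehat G^i$ is a sum of martingale differences, and only one action is played per round. So $\sum_i\E(G^i_T-\widehat G^i)^2\le T$.

Given all states, actions and played rewards, the summands of $\widehat G^i$ are independent with means $g(Z^i_t)$. Put
\[
\tilde g=\eta^{-1}\log\big(1+g(e^\eta-1)\big)=g+\tfrac\eta2g(1-g)+O(\eta^2),\qquad\widetilde G^i=\sum_t\tilde g(Z^i_t).
\]
Jensen's inequality, followed by H\"older's inequality with $\eta^{-1}=\eta_1^{-1}+\eta_2^{-1}$, gives
\begin{equation}\label{eq:split}
\E\max_iG^i_T-\sqrt T\le\E M_\eta(\widetilde G)\le\E M_{\eta_1}(F_T)+\E M_{\eta_2}(\widetilde G-F_T).
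\end{equation}

For $P\in\Cc$ we have $\E_P[g-u]=0$, so the first inequality in \eqref{eq:super} yields
\[
\E_Pe^{\eta_2(\tilde g-f)}=1+\frac{\eta\eta_2}2\,\E_P\Big[g(1-g)-r+\frac{(g-u)^2}{1-\vartheta}\Big]+O(\eta^3)\le1+O(\eta^3).
\]
Hence the last term of \eqref{eq:split} is at most $L/\eta_2+O(1)$.

Next let $P\in\Cc$ be the $b_t$-average of the conditional laws of the $Z^i_t$. Jensen's inequality and the second inequality in \eqref{eq:super} give
\[
\E_t\big[M_{\eta_1}(F_t)-M_{\eta_1}(F_{t-1})\big]\le\frac1{\eta_1}\log\E_Pe^{\eta_1f}\le\E_tJ^{I_t}_t+\frac{\eta s^2}2+O(\eta^2).
\]
Sum over $t$ and use $M_{\eta_1}(0)=L/\eta_1$. We obtain
\[
v_T\le\frac L\eta+\frac{\eta s^2T}2+\sqrt T+O(1)=s\sqrt{2LT}+\sqrt T+O(1).
\]
Let $T\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{example}[The game of \cite{BEZ}]\label{ex:BEZ}
Let the adversary choose any law $a_t\in\Pc(\{0,1\}^K)$ for the rewards, and let $a_t$ be disclosed after the round. Write $\mu_t$ for its vector of means. We use Hoeffding's inequality $\log(1+\mu(e^\eta-1))\le\eta\mu+\eta^2/8$.

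Suppose first, as in \cite{BEZ}, that the players share the same history $\Fc_t$. Let $b_{t+1}(i)$ be proportional to $\omega^i_t=\E[e^{\eta G^i_t}|\Fc_t]$, which can be computed from the common belief. We have $\E[\omega^i_{t+1}|\Fc_t]=\omega^i_t(1+\mu^i_{t+1}(e^\eta-1))$. By Jensen's inequality,
\[
\eta\,\E\max_iG^i_T\le\E\log\sum_i\omega^i_T\le L+\eta\,\E G_T+\eta^2T/8 .
\]
So the regret is at most $\sqrt{T\log K/2}$. Independent fair rewards show that this is asymptotically sharp.

Now let the adversary see all past rewards. Let $b_{t+1}(i)$ be proportional to the product weights $\omega^i_t=\prod_{n\le t}(1+\mu^i_n(e^\eta-1))$, as in \cite{CMS}. Then $e^{\eta G^i_t}/\omega^i_t$ is a martingale, so $\E\max_i(\eta G^i_T-\log\omega^i_T)\le L$. The bound on $\E\log\sum_i\omega^i_T$ is unchanged. Taking $\eta=4\sqrt{L/T}$ bounds the regret by $\sqrt{T\log K}$, for all $K$ and $T$. This too is asymptotically sharp, by Corollary \ref{cor} with $\gamma=\alpha=1$, because disclosing a product law is the same as disclosing its means.
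\end{example}

When the reports are weak, the forecaster must use his own rewards, and his learning rate should depend on how often an action is played. Put $\widetilde S=(\sqrt S+2)^2$.

\begin{proposition}\label{prop:up2}
Let $\lambda_1:(0,1]\to(0,\infty)$ be bounded and continuous, and let $\lambda_2>0$. Then $\overline v\le\sqrt{2AD}$, where
\[
A=\lambda_2L+\int_0^1\lambda_1(p)\min\Big(K,\frac1p\Big)dp,\qquad
D=\sup_{b\in\ri\Pc([K])}\sum_ib(i)\widetilde S(b(i))\Big(\frac1{\lambda_1(b(i))}+\frac1{\lambda_2}\Big).
\]
\end{proposition}

\begin{proof}
It suffices to prove $\overline v\le A+D/2$, since we can then multiply $\lambda_1$ and $\lambda_2$ by a common factor.

\emph{Step 1: the potential.} Fix $\delta\in(0,1)$. Increase $\lambda_1$ near zero, keeping it continuous, so that it equals a constant $\bar\lambda\ge1/\delta$ on some interval $(0,p_1]$ and $A$ grows by at most $\delta$. This does not increase $D$. Extend $\lambda_1$ by a constant to $[1,\infty)$.

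Let $\psi(0)=0$ and $\psi''(p)=\lambda_1(p)/p$. Then $\psi'$ maps $(0,\infty)$ onto $\R$, and the conjugate $\psi^*$ is $C^2$. At the point $\psi'(p)$ its first two derivatives are $p$ and $p/\lambda_1(p)$. Define
\[
\Phi(x)=\max_{b\in\Pc([K])}\Big\{b\cdot x-\sum_i\psi(b(i))\Big\}=\min_{\nu\in\R}\Big\{\nu+\sum_i\psi^*(x^i-\nu)\Big\}.
\]
The maximizer is $b=\nabla\Phi(x)$, and $\psi'(b(i))=x^i-\nu$ at the optimal $\nu$. Keeping this $\nu$ gives
\begin{equation}\label{eq:step}
\Phi(x+\Delta)-\Phi(x)\le\sum_i\Big[\psi^*\big(\psi'(b(i))+\Delta^i\big)-\psi^*\big(\psi'(b(i))\big)\Big].
\end{equation}
We also have
\begin{equation}\label{eq:diam}
\max_ix^i-\Phi(x)+\Phi(0)\le\psi(1)-K\psi(1/K)\le\int_0^1\lambda_1(p)\min(K,1/p)\,dp,
\end{equation}
because the middle term equals $\int_0^1\psi''(p)\min\{(K-1)p,1-p\}\,dp$.

\emph{Step 2: the strategy.} Let $B=(2/\delta)\log(1/\delta)$ and $\iota=\delta/\sqrt T$. Choose $p_0\in(0,p_1]$ so small that $B\,(\psi^*)'(\psi'(p_0)+B)\le\delta$. The forecaster starts from $x_0=0$, plays $b_t=\nabla\Phi(x_{t-1})$, and sets $x_t=x_{t-1}+\Delta_t$. To define $\Delta^i_t$, write $p=b_t(i)$.

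If $p\ge p_0$, let $(u,w)$ attain $S(p)$, and put
\[
F^i_t=u(Y^i_t)+\frac{\1_{I_t=i}}p\,w(Y^i_t,J^i_t),\qquad\Delta^i_t=\frac{F^i_t-1}{\sqrt T}+\frac{\widetilde S(p)}{2\lambda_2T}.
\]
These estimates are bounded uniformly in $T$, and $\E_tF^i_t=\E_tJ^i_t$. From $2uw\le\sqrt p\,(u^2+w^2/p)$ and \eqref{eq:mono} we get $\E_t(F^i_t)^2\le S(p)+\sqrt{S(p)}$. Therefore
\begin{equation}\label{eq:second}
\E_t(F^i_t-1)^2\le\widetilde S(p),\qquad\E_t(F^i_t-J^i_t)^2\le\widetilde S(p).
\end{equation}

If $p<p_0$, put
\[
\ell^i_t=1-J^i_t,\qquad\hat\ell^i_t=\frac{\1_{I_t=i}\,\ell^i_t}{p+\iota},\qquad\Delta^i_t=-\frac{\hat\ell^i_t}{\sqrt T}.
\]
In the first round in which $b_t(i)<p_0$, add $B$ to $\Delta^i_t$.

\emph{Step 3: growth of the potential.} If $p\ge p_0$, then by Taylor's formula and \eqref{eq:second}, the $i$-th term of \eqref{eq:step} has conditional mean at most
\[
\frac{p\,\E_t[J^i_t-1]}{\sqrt T}+\frac{p\widetilde S(p)}{2T}\Big(\frac1{\lambda_1(p)}+\frac1{\lambda_2}\Big)+o(1/T).
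\]
If $p<p_0$, then $(\psi^*)''\le p/\bar\lambda$ to the left of $\psi'(p)$, and $\E_t(\hat\ell^i_t)^2\le1/p$. Apart from the addition of $B$, the term has conditional mean at most
\[
\frac{p\,\E_t[J^i_t-1]+\iota}{\sqrt T}+\frac1{2\bar\lambda T}.
\]
By the choice of $p_0$, adding $B$ costs at most $\delta$, and it happens at most once per action. Summing, we find
\begin{equation}\label{eq:growth}
\E\Phi(x_T)-\Phi(0)\le\frac{\E G_T-T}{\sqrt T}+\frac D2+3K\delta+o(1).
\end{equation}

\emph{Step 4: scores and rewards.} Define
\[
N^i_1=\sum_{t:\,b_t(i)\ge p_0}\Big(\frac{J^i_t-F^i_t}{\sqrt T}-\frac{\widetilde S(b_t(i))}{2\lambda_2T}\Big),\qquad
N^i_2=\sum_{t:\,b_t(i)<p_0}\frac{\hat\ell^i_t-\ell^i_t}{\sqrt T}.
\]
Either the second sum is empty or action $i$ has received $B$. Hence
\begin{equation}\label{eq:scores}
(G^i_T-T)/\sqrt T\le x^i_T+N^i_1+(N^i_2-B)^+ .
\end{equation}
By \eqref{eq:second} we have $\E e^{N^i_1/\lambda_2}\le(1+O(T^{-3/2}))^T$. So $\E\max_iN^i_1\le\lambda_2L+o(1)$.

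The inequality $e^{\iota/(p+\iota)}\le1+\iota/p$ gives $\E_te^{\iota(\hat\ell^i_t-\ell^i_t)}\le\E_t[(1+\iota\ell^i_t)e^{-\iota\ell^i_t}]\le1$. So $\E e^{\delta N^i_2}\le1$, and $\E(N^i_2-B)^+\le e^{-\delta B}/\delta=\delta$.

Combining these bounds with \eqref{eq:diam}, \eqref{eq:growth} and \eqref{eq:scores}, we get $\overline v\le A+D/2+(4K+1)\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:weak}]
Let $s(p)=\min\{\widetilde S(p)/S_*,1\}$, so that $s(K^{x-1})\to\varphi(x)$. For $c\in(0,1]$, separate the actions with $b(i)<c/K$ from the others. Then \eqref{eq:mono} gives
\[
\sum_ib(i)\max\{S(b(i)),S_*\}\le(1+c)\,S(c/K).
\]
Since $S_*\to\infty$, the quantity
\[
D_*=\sup_b\sum_ib(i)\frac{\widetilde S(b(i))}{s(b(i))}=\sup_b\sum_ib(i)\max\{\widetilde S(b(i)),S_*\}
\]
is at most $(2+o(1))S_*$. Under (a) it is at most $(1+o(1))S_*$.

Fix $\lambda>1$, and apply Proposition \ref{prop:up2} with $\lambda_2=\lambda$ and $\lambda_1=\lambda s/(\lambda-s)$. Then $1/\lambda_1+1/\lambda_2=1/s$, so $D=D_*$. The substitution $p=K^{x-1}$ and bounded convergence give
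\[
\frac AL\to\lambda+\int_0^1\frac{\lambda\varphi}{\lambda-\varphi}\,dx=\int_0^1\frac{\lambda^2}{\lambda-\varphi}\,dx .
\]
This proves the general upper bound and the one under (a).

Under (b), take $\lambda_2=1$ and $\lambda_1=s/\delta$. Then $A/L\to1$ and $D\le(1+2\delta+o(1))S_*$. Let $\delta\to0$.
\end{proof}

\section{Lower bound by hidden selection}

The adversary will play in phases $j=0,\dots,n$. Fix $\delta\in(0,1)$ and nonnegative numbers $x_j,m_j,e_j$, all independent of $K$, such that $x_0=0$ and
\begin{equation}\label{eq:budget}
\sum_{l<j}x_l+\sum_{l\ge j}m_l+\sum_le_l\le1-\delta,\qquad j=0,\dots,n+1 .
\end{equation}
These numbers are measured in units of $\log K$. In phase $j$, the winning action leaves an amount $x_j$ of public evidence. It also has an amount $m_j$ of luck that the adversary sees, and an amount $e_j$ that nobody sees. Past evidence competes in \eqref{eq:budget} only with the future $m_l$, which is why the same entropy can be spent twice. Set
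\[
\e_0=(1+\delta)/K,\qquad\e_j=K^{x_1+\dots+x_j+\delta-1}\le1\quad(j\ge1).
\]

\begin{proposition}\label{prop:low}
Suppose that for each large $K$ we are given a mechanism and perturbations $(P_j,h_j,k_j)$, $0\le j\le n$, such that, with norms and projections taken under $P_j$,
\begin{gather*}
\|\Pi_Yk_j\|^2\le x_j,\qquad\|k_j-\Pi_Zk_j\|^2\le e_j,\qquad\e_j\|\Pi_{YJ}h_j\|^2\le4,\\
\|\Pi_Zk_j-h_j\|^2+\1_{j=0}\,\e_j\|\Pi_{YJ}h_j\|^2\le m_j .
\end{gather*}
Let $d_j=\E_{P_j}[k_jJ]$ and $d=(\sum_jd_j^2)^{1/2}$. Then, as $K\to\infty$,
\[
\underline v\ge\sqrt{2\log K}\,\big((1-o(1))\,d-o(1)\big).
\]
\end{proposition}

\begin{proof}
Since $v_T\ge0$, we may assume $d>0$. By changing the signs of $(h_j,k_j)$ we may assume $d_j\ge0$. Throughout, $K$ is large and $T$ is large depending on $K$. The terms $o(1)$ vanish as $K\to\infty$, uniformly in the forecaster's strategy.

\emph{Step 1: the strategy.} Split the rounds into consecutive phases of lengths $T_j$, with $T_j/T\to d_j^2/d^2$. Phases with $d_j=0$ are empty and are ignored below. Let $\theta_j=\sqrt{2L/T_j}$. For an action $i$ and a round $t$ of phase $j$, put $p=1+\theta_jh_j$ and
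\[
\begin{array}{llll}
q=1+\theta_jk_j,&q^A=\Pi_Zq,&q^F=\Pi_Yq,&\text{if }I_t\ne i,\\[3pt]
q=1+\theta_j(h_j-\Pi_{YJ}h_j),\quad&q^A=q,&q^F=1,&\text{if }I_t=i .
\end{array}
\]
For large $T$ these are positive densities under $P_j$, and $pP_j\in\Cc$. In both lines, $q^A$ and $q^F$ are the conditional expectations of $q$ given what the adversary and the forecaster, respectively, see of action $i$. We write $p_{it},q_{it},q^A_{it},q^F_{it}$ for the values at $(Z^i_t,J^i_t)$.

Let $\rho=1/L$. The adversary privately draws independent uniform variables $\xi_i\in[0,1]$ and computes
\[
R_{it}=\prod_{s\le t}\frac{q^A_{is}}{p_{is}\,q^F_{is}},\qquad R_{i0}=1 .
\]
Action $i$ is \emph{alive} at time $t$ if $\xi_i\le\rho\min_{0\le s\le t}R_{is}$. In round $t$ the states are drawn independently. An action that is alive at time $t-1$ gets the law $pP_j$, and every other action gets $P_j$.

This strategy does not depend on that of the forecaster, so we may take the forecaster to be deterministic. Let $\Fc_t$ be his observations up to round $t$, and let $\P$ be the law of the game. Put
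\[
\bar G=\sum_jT_j\E_{P_j}J,\qquad\Xi=\sum_jT_j\theta_j\big|\E_{P_j}[h_jJ]\big|\le\sqrt{2LT}\,\big(d+\sqrt{n+1}\big).
\]
The last inequality uses $\|k_j-h_j\|^2\le m_j+e_j\le1$.

\emph{Step 2: the forecaster cannot find a living action.} Let $\P_0$ be the law under which every action gets $P_j$, independently of the $\xi_i$. Up to time $t$,
\[
\frac{d\P}{d\P_0}=\prod_iD_{it},\qquad D_{it}=\prod_{s\le t:\ i\text{ alive at }s-1}p_{is}.
\]
An atom of $\Fc_t$ fixes the actions played and the observed part of each pair $(Z^i_s,J^i_s)$. It is therefore a product event. So under $\P_0(\,\cdot\,|\Fc_t)$ these pairs and the $\xi_i$ remain independent, and
\[
\P(i\text{ alive at }t\,|\,\Fc_t)=\frac{\E_0[D_{it}\1_{i\text{ alive at }t}\,|\,\Fc_t]}{\E_0[D_{it}\,|\,\Fc_t]} .
\]
Integrating out $\xi_i$, we bound the numerator by
\[
\rho\,\E_0\Big[R_{it}\prod_{s\le t}p_{is}\,\Big|\,\Fc_t\Big]=\rho\,\E_0\Big[\prod_{s\le t}\frac{q^A_{is}}{q^F_{is}}\,\Big|\,\Fc_t\Big]=\rho .
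\]
The denominator is at least $1-\rho$, since $D_{it}=1$ when $\xi_i>\rho$. So the action played is alive with probability at most $2\rho$, and
\begin{equation}\label{eq:forecaster}
\E G_T\le\bar G+2\rho\,\Xi .
\end{equation}

\emph{Step 3: a change of measure.} For $\mathcal S\subset[K]$, let $\Q_{\mathcal S}$ have density $\prod_{i\in\mathcal S}\prod_tq_{it}\cdot\prod_{i\notin\mathcal S}D_{iT}$ with respect to $\P_0$. Under this law the actions in $\mathcal S$ follow the densities $q$. The factorization of Step 2 gives
\begin{equation}\label{eq:public}
\frac{d\Q_{\mathcal S}}{d\P}\Big|_{\Fc_t}\le\prod_{i\in\mathcal S}\Big(\frac1{1-\rho}\prod_{s\le t}q^F_{is}\Big).
\end{equation}
Define
\[
W_i=\frac{\1_{i\text{ alive at }T}}{\rho\min_{0\le s\le T}R_{is}}\prod_t\frac{q_{it}}{p_{it}} .
\]
Let $X$ be any function of the states and rewards. Integrating out $\xi_i$ and $\xi_{i'}$ under $\P_0$ shows that
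\begin{equation}\label{eq:many}
\E[W_iX]=\E_{\Q_i}X,\qquad\E[W_iW_{i'}X]=\E_{\Q_{\{i,i'\}}}X\quad(i\ne i').
\end{equation}
When $W_i>0$, we have
\begin{equation}\label{eq:logW}
\log W_i=\log L+\max_{0\le s\le T}\Big\{\sum_{t\le s}\log q^F_{it}+\sum_{t>s}\log\frac{q^A_{it}}{p_{it}}\Big\}+\sum_t\log\frac{q_{it}}{q^A_{it}} .
\end{equation}

\emph{Step 4: typical behaviour under $\Q_i$.} Consider the three summands in \eqref{eq:logW} for a round of phase $j$. Up to errors $O_K(T^{-3/2})$, their conditional means under $\Q_i$ are $L/T_j$ times
\[
\begin{array}{llll}
\|\Pi_Yk_j\|^2,\quad&\|\Pi_Zk_j-h_j\|^2,\quad&\|k_j-\Pi_Zk_j\|^2,\quad&\text{if }I_t\ne i,\\[3pt]
0,&\|\Pi_{YJ}h_j\|^2,&0,&\text{if }I_t=i .
\end{array}
\]
Up to errors of the same order, their conditional second moments are twice their means. The conditional mean of $J^i_t$ is exactly $\E_{P_j}J+\theta_jd_j\1_{I_t\ne i}$.

Give each action the quota $n_0=\e_0T_0$ in phase $0$, and $n_j=K^{-\delta/2}\e_jT_j$ in phase $j\ge1$. Let $E_i$ be the event that the following hold:
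\begin{itemize}
\item action $i$ is played at most $n_j$ times in each phase $j$;
\item the $\Q_i$-martingale parts of the partial sums of the three logarithms never exceed $L^{3/4}$ in absolute value;
\item the $\Q_i$-martingale part of $G^i_T$ is at least $-L^{1/4}\sqrt T$.
\end{itemize}

On $E_i$, the rounds of phases $j\ge1$ in which $i$ is played contribute at most $4nK^{-\delta/2}L$ to the sum of the means. Those of phase $0$ are accounted for in $m_0$. If $s$ lies in phase $0$, the bound on the other means in \eqref{eq:logW} is $L$ times the left side of \eqref{eq:budget} for $j=0$. If $s$ lies in a phase $j\ge1$, it is $L$ times a convex combination of the left sides for $j$ and $j+1$. Also $n_j/T_j=o(1)$. Thus on $E_i$,
\begin{equation}\label{eq:good}
W_i\le K^{1-\delta/2},\qquad G^i_T\ge\bar G+(1-o(1))\,d\sqrt{2LT}-L^{1/4}\sqrt T .
\end{equation}

Let $\Ic$ be the set of actions that respect the quota in phase $0$. We claim that
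\begin{equation}\label{eq:bad}
\frac1K\sum_i\Q_i\big(\{i\in\Ic\}\setminus E_i\big)=o(1).
\end{equation}
Stop the martingale of the second logarithm just before a quota is exceeded. This is a stopping time, because $I_t$ is $\Fc_{t-1}$-measurable. The three martingales then have variances at most $3L$, and the reward martingale has variance at most $T$. By Doob's inequality, all four obey their bounds outside an event of probability $O(L^{-1/2})$.

Suppose that they obey their bounds, that $i\in\Ic$, and that $E_i$ fails. Then for some $j\ge1$ the following event $V_{ij}$ occurs: action $i$ exceeds the quota $n_j$, and $\prod_sq^F_{is}\le K^{x_1+\dots+x_j+\delta/4}$ at the end of phase $j$. The forecaster can observe this event at that time. At most $T_j/n_j$ actions exceed the quota. Hence by \eqref{eq:public},
\[
\sum_i\Q_i(V_{ij})\le2K^{x_1+\dots+x_j+\delta/4}\,\frac{T_j}{n_j}=2K^{1-\delta/4}.
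\]
This proves \eqref{eq:bad}.

\emph{Step 5: some action succeeds.} Counting plays shows that $|\Ic|\ge\delta K/2$. So the weights $\pi_i=\1_{i\in\Ic}/|\Ic|$ are at most $2/(\delta K)$. Set
\[
W=\sum_i\pi_iW_i\1_{E_i}.
\]
The weights are $\Fc_{T_0}$-measurable, and $q^F=1$ in phase $0$ because $x_0=0$. By \eqref{eq:public}, $\Q_{\mathcal S}\le(1-\rho)^{-|\mathcal S|}\P$ on $\Fc_{T_0}$. In particular $\Q_i$ and $\P$ are within $\rho$ in total variation on $\Fc_{T_0}$. Now \eqref{eq:many}, \eqref{eq:good} and \eqref{eq:bad} give
\begin{align*}
\E W&=\sum_i\E_{\Q_i}[\pi_i\1_{E_i}]\ge1-\frac{2\rho}\delta-o(1),\\
\E W^2&\le\sum_{i\ne i'}\E_{\Q_{\{i,i'\}}}[\pi_i\pi_{i'}]+\frac{4K^{1-\delta/2}}{\delta^2K^2}\sum_i\E W_i\le\frac1{(1-\rho)^2}+\frac{4K^{-\delta/2}}{\delta^2}.
\end{align*}
Therefore $\P(W>0)\ge(\E W)^2/\E W^2\geq 1-o(1)$.

If $W>0$, some action satisfies \eqref{eq:good}. Otherwise we use $\max_iG^i_T\ge G^1_T$. Action $1$ is initially alive with probability $\rho$, so $\E(\bar G-G^1_T)^+\le\sqrt T+\rho\,\Xi$. Together with \eqref{eq:forecaster}, this gives
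\[
\E\Big[\max_iG^i_T-G_T\Big]\ge(1-o(1))\,d\sqrt{2LT}-(L^{1/4}+1)\sqrt T-3\rho\,\Xi ,
\]
which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(i)]
The upper bound is Proposition \ref{prop:up1}. For the lower bound, fix a small $\delta$ and take $(P,h,k)$ and $\beta$ from Lemma \ref{lem:dual1}(ii). Apply Proposition \ref{prop:low} with $n=1$, the zero perturbation and $m_0=e_0=0$ in phase $0$, and
\[
P_1=P,\quad(h_1,k_1)=\sqrt{1-2\delta}\,(h,k),\quad x_1=m_1=(1-2\delta)\beta,\quad e_1=(1-2\delta)(1-\beta).
\]
Since $\e_1\le K^{-\delta}$ and $h$ does not depend on $K$, the hypotheses hold for large $K$. We have $d\ge\sqrt{1-2\delta}\,(\sigma-\delta)$. Let $K\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:weak}]
Fix $n$ and put $\delta=1/(n+1)$. Take $e_j=0$ for all $j$. For $j\ge1$ take $x_j=\delta$ and write $\varphi_j=\varphi((j+1)\delta)$. Let $(m_j)$ attain
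\[
\Lambda_n=\max\Big\{m_0+\sum_{j=1}^n\varphi_j\big(\sqrt\delta+\sqrt{m_j}\big)^2:\ m_j\ge0,\ \sum_{j=0}^nm_j=n\delta\Big\}.
\]
Since $\varphi_j$ is nonincreasing in $j$, we can rearrange so that $m_1\ge\dots\ge m_n$. Then $\sum_{l\ge j}m_l\le(n-j+1)\delta$ for $j\ge1$, and \eqref{eq:budget} holds.

Let $(P_j,h^*_j)$ be given by Lemma \ref{lem:dual2} with $\e=\e_j$, and set
\[
h_j=\big(\sqrt{x_j}+\sqrt{m_j}\big)h^*_j,\qquad k_j=h_j-\sqrt{m_j}\,\Pi_Yh^*_j .
\]
Then $k_j$ is a function of $Z$, and $\Pi_Yk_j=\sqrt{x_j}\,\Pi_Yh^*_j$. So the hypotheses of Proposition \ref{prop:low} hold, and
\[
d_j\ge\big(\sqrt{x_j}+\sqrt{m_j}\big)\Big(\sqrt{S(\e_j)}-3\Big).
\]
By \eqref{eq:mono} we have $S(\e_0)\ge S_*/(1+\delta)$. By \eqref{eq:profile} we have $S(\e_j)/S_*\to\varphi_j$ for $j\ge1$. Hence
\[
\liminf_{K\to\infty}\frac{\underline v^2}{2S_*\log K}\ge\frac{\Lambda_n}{1+\delta}.
\]

It remains to show that $\liminf_n\Lambda_n\ge\Lambda(\varphi)$. The problem defining $\Lambda_n$ is concave. For $\lambda>1$ we have $\sup_{m\geq 0}\{\varphi_j(\sqrt\delta+\sqrt m)^2-\lambda m\}=\delta\lambda\varphi_j/(\lambda-\varphi_j)$. Lagrange duality and the monotonicity of $\varphi$ therefore give
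\[
\Lambda_n=\inf_{\lambda>1}\ \delta\sum_{j=1}^n\frac{\lambda^2}{\lambda-\varphi_j}\ge\inf_{\lambda>1}\int_{2\delta}^1\frac{\lambda^2}{\lambda-\varphi}\,dx .
\]
Replacing $\lambda$ by $\lambda'=(1+\sqrt\delta)\lambda$ multiplies the integrand by at most $(1+\sqrt\delta)^2$. The new integrand lies between $\lambda'$ and $2\lambda'/\sqrt\delta$. So the interval $(0,2\delta)$ carries at most a fraction $4\sqrt\delta$ of its integral over $(0,1)$. Thus $\Lambda_n\ge(1-4\sqrt\delta)(1+\sqrt\delta)^{-2}\Lambda(\varphi)$.
\end{proof}

We close by showing that the adversary's observations matter for every number of actions. Let $V_T$ be the minimax regret under full information. It is the same for oblivious and non-oblivious adversaries \cite{CL}, and $c^{\rm full}_K=\lim_TV_T/\sqrt T$ exists \cite{DK}. Let $\nu_K$ be the expected maximum of $K$ independent standard normal variables.

\begin{proposition}\label{prop:gap}
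Consider the game of Example \ref{ex:BEZ} with an adversary who sees all past rewards. For every $K\ge2$,
\[
\sqrt{(c^{\rm full}_K)^2+\tfrac14(1-1/K)^2\nu_K^2}\ \le\ \underline v\ \le\ \overline v\ \le\ \sqrt{\log K}.
\]
\end{proposition}

\begin{proof}
The upper bound was proved in Example \ref{ex:BEZ}. For the lower bound write $T=T_1+T_2$. In the first $T_1$ rounds the adversary uses independent fair rewards. Let $n_i$ be the number of these rounds in which $i$ is not played, so that $\sum_in_i=(K-1)T_1$. Let $H_i$ be the sum of $J^i_t-\frac12$ over those rounds.

The adversary adds $T_1-n_i$ private centered coins to $H_i$. The resulting sums $\widetilde H_i$ are i.i.d.\ and independent of $\Fc_{T_1}$. Let $i^*$ maximize $\widetilde H_i$, with ties broken at random. Then $i^*$ is uniform and independent of $\Fc_{T_1}$, so its observed centered rewards have total mean zero. By exchangeability, $\E[H_i|\widetilde H,\Fc_{T_1}]=n_i\widetilde H_i/T_1$. The expected regret against $i^*$ in these rounds is therefore
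\[
\E H_{i^*}=(1-1/K)\,\E\max_i\widetilde H_i\sim\tfrac12(1-1/K)\,\nu_K\sqrt{T_1}.
\]

By the minimax theorem, some law on reward sequences of length $T_2$ forces regret at least $V_{T_2}$ on every fully informed forecaster. By averaging, it can be taken invariant under permutations of the actions. The adversary samples a sequence from this law, conditioned on $i^*$ being its best action (with ties broken at random), and plays it through Dirac masses. Since $i^*$ is uniform and independent of $\Fc_{T_1}$, the sequence has the unconditioned law given $\Fc_{T_1}$. So the expected regret against $i^*$ in the last $T_2$ rounds is at least $V_{T_2}$. Add the two contributions and optimize over $T_1/T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} J.-Y. Audibert and S. Bubeck, \emph{Regret bounds and minimax policies under partial monitoring}, J. Mach. Learn. Res., 11 (2010), pp. 2785--2836.

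\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, \emph{The nonstochastic multiarmed bandit problem}, SIAM J. Comput., 32 (2002), pp. 48--77.

\bibitem{BEZ} E. Bayraktar, I. Ekren, and X. Zhang, \emph{A PDE approach for regret bounds under partial monitoring}, J. Mach. Learn. Res., 24 (2023). References are to the arXiv version of September 2022.

\bibitem{BEZ2} E. Bayraktar, I. Ekren, and X. Zhang, \emph{Comparison of viscosity solutions for a class of second-order PDEs on the Wasserstein space}, arXiv:2309.05040.

\bibitem{CD} J. Calder and N. Drenska, \emph{The finite-horizon five-expert prediction problem}, arXiv:2609.38035.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, \emph{Improved second-order bounds for prediction with expert advice}, Mach. Learn., 66 (2007), pp. 321--352.

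\bibitem{CHZ} H. Chen, Y. He, and C. Zhang, \emph{On interpolating experts and multi-armed bandits}, arXiv:2307.07264.

\bibitem{DK} N. Drenska and R. V. Kohn, \emph{Prediction with expert advice: a PDE perspective}, J. Nonlinear Sci., 30 (2020), pp. 137--173.

\bibitem{FRSS} D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, \emph{On the complexity of adversarial decision making}, arXiv:2206.13063.

\bibitem{JN} A. Juditsky and A. Nemirovski, \emph{Nonparametric estimation by convex programming}, Ann. Statist., 37 (2009), pp. 2278--2300.

\bibitem{KNV} T. Koc\'ak, G. Neu, and M. Valko, \emph{Online learning with noisy side observations}, in Proc. AISTATS, 2016.

\bibitem{LG} T. Lattimore and A. Gy\"orgy, \emph{Mirror descent and the information ratio}, arXiv:2009.12228.

\bibitem{LPP} R. Lyons, R. Pemantle, and Y. Peres, \emph{Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes}, Ann. Probab., 23 (1995), pp. 1125--1138.

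\bibitem{MS} S. Mannor and O. Shamir, \emph{From bandits to experts: on the value of side-observations}, arXiv:1106.2436.

\bibitem{Neu} G. Neu, \emph{Explore no more: improved high-probability regret bounds for non-stochastic bandits}, in Adv. Neural Inf. Process. Syst. 28, 2015.

\bibitem{RM} A. Resler and Y. Mansour, \emph{Adversarial online learning with noise}, arXiv:1810.09346.

\bibitem{Sion} M. Sion, \emph{On general minimax theorems}, Pacific J. Math., 8 (1958), pp. 171--176.

\bibitem{ZL} J. Zimmert and T. Lattimore, \emph{Connections between mirror descent, Thompson sampling and the information ratio}, arXiv:1905.11817.

\end{thebibliography}

\end{document}
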